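# A Tight Worst-Case Limit for Causal Sensitivity Analysis with Bi-Lipschitz Flows and Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralCSA (Frauen et al., 2024) bounds causal queries under unobserved confounding by shifting a Gaussian latent variable with a normalizing flow. Its guarantee optimizes over all latent distributions, whereas a flow with controlled Lipschitz constants reaches only some of them. We determine the worst-case cost of this restriction for expectation queries under the marginal sensitivity model. Fix the number of outcomes $d$, which is also the latent dimension, a sensitivity parameter $\Gamma>1$, and a bi-Lipschitz constant $L>1$. For $d=1$, nothing is lost once $L\ge\Gamma^2$. For $d\ge2$, the best flow recovers, in the worst case, a fraction $\Theta(1/\sqrt{\log B})$ of the largest possible confounding bias. Here $B$ bounds the ratio of the maximal to the mean absolute deviation of the queried quantity. Thus no fixed $L$ guarantees any positive fraction of the sharp interval for all bounded queries. The proof gives an optimal quantitative form of a theorem of Takáč on Jacobians of Lipschitz maps.

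## 1 Introduction

A sensitivity analysis should return an interval containing every value of a causal query that is compatible with the data and the assumed strength of confounding. A method that searches over a restricted family of confounders may return less. It then overstates the robustness of a causal conclusion.

NeuralCSA (Frauen et al., 2024) performs this search with two normalizing flows. The first represents the observed outcomes as a function of a Gaussian latent variable. The second changes the latent distribution to make the query as large or as small as the sensitivity model permits. A central feature of the method is that it handles several outcomes at once. Its sufficiency theorem, however, lets the second stage choose *any* admissible distribution.

We ask how much of this guarantee survives when the second flow and its inverse are $L$-Lipschitz, a standard condition for numerical stability (Behrmann et al., 2021). The marginal sensitivity model (MSM) looks like a favorable case, because every admissible density is within a factor $\Gamma$ of the Gaussian. Indeed, $L=\Gamma^2$ suffices for one outcome. With two outcomes, no fixed $L$ suffices, even with infinite data and exact optimization.

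Our **contributions** are: (1) For $d\ge2$ outcomes, we construct smooth queries on which every $L$-bi-Lipschitz flow recovers at most a fraction $O_{d,\Gamma}(L^d/\sqrt{\log B})$ of the sharp interval. Here $B$ bounds the *spread* of the query (Definition 1). (2) We prove that the rate in $B$ is optimal for every fixed $L>1$ and $\Gamma>1$. (3) We show that an arbitrarily large relative loss occurs for the mean of an outcome under a suitable exact first stage, and for event probabilities when the second flow is autoregressive.

## 2 Related work

**Causal sensitivity analysis:** The MSM is due to Tan (2006), and its sharp bounds to Dorn & Guo (2023) and Frauen et al. (2023). NeuralCSA covers a wider class, including Rosenbaum's model and $f$-sensitivity models (Jin et al., 2022). Javurek et al. (2026) amortize the computation of bounds in this class. We know of no earlier analysis of the error caused by restricting the latent shift to regular flows.

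**Expressivity of flows:** Lower bounds for bi-Lipschitz flows have used mismatched supports (Cornish et al., 2020) or regions of very high or low density (Verine et al., 2022). The MSM excludes both. Universality holds when Lipschitz constants may grow (Iske & Schönlieb, 2026), and log-Lipschitz perturbations of the Gaussian admit bi-Lipschitz transports (Fathi et al., 2024). For merely bounded perturbations, a Lipschitz transport exists in dimension one (Bobkov, 2010), while the Lipschitz constant of the optimal transport map is uncontrolled in higher dimensions (Colombo et al., 2017).

**Prescribed Jacobians:** Burago & Kleiner (1998) and McMullen (1998) found densities, bounded above and below, that are not Jacobians of bi-Lipschitz maps. The closest work to ours is Takáč (2025, Theorem 1.4). He shows by a non-constructive separation argument that functions of unit $L^1$ norm can have arbitrarily small pairing with all Jacobians of 1-Lipschitz maps. That result implies a version of our Theorem 2 without a rate. We add an explicit construction, a rate, and a converse inequality showing that the rate is optimal.

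## 3 Mathematical background

**Notation:** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\varphi$ for its density, and $\Phi$ for the univariate normal c.d.f. We set $I=[0,1]^d$. Integrals with no stated measure are Lebesgue integrals. Positive constants $c,C$ depend only on $d$ unless indicated, and may change between lines.

### 3.1 Problem setup

Fix covariates $x$ and a treatment $a$, and let $Y\in\mathbb R^d$. We consider queries $Q=\mathbb E[\omega(Y(a))\mid x]$, which include means and event probabilities. Let $Q_{\rm obs}=\mathbb E[\omega(Y)\mid x,a]$.

**Two-stage procedure:** Stage 1 supplies an invertible $f^*$ with $f^*_\#\gamma=\mathbb P_{\rm obs}(Y\mid x,a)$. We call $\psi=\omega\circ f^*$ the *score*, and assume that it is $\gamma$-integrable and not a.e. constant. Stage 2 chooses a latent distribution $\nu$, which gives
$$Q=Q_{\rm obs}+(1-p)\int\psi\,d(\nu-\gamma).$$
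For discrete treatments, $p=\mathbb P(a\mid x)<1$ and $\nu$ is the latent distribution given $x$ and $A\neq a$. For continuous treatments, $p=0$ and $\nu$ is the latent distribution given $x$.

Under the MSM with $\Gamma>1$, a probability measure $\nu$ is *admissible* if $\Gamma^{-1}\le d\nu/d\gamma\le\Gamma$. Define
$$V(\psi)=\sup_{\nu\text{ admissible}}\int\psi\,d(\nu-\gamma).$$
The sharp bounds are $Q_{\rm obs}+(1-p)V(\psi)$ and $Q_{\rm obs}-(1-p)V(-\psi)$ (Frauen et al., 2024).

**Definition 1 (Spread).** *Let $\bar\psi=\int\psi\,d\gamma$ and $m(\psi)=\int|\psi-\bar\psi|\,d\gamma$. The spread of $\psi$ is $\|\psi-\bar\psi\|_\infty/m(\psi)$.*

The spread depends only on the observed distribution of $\omega(Y)$. We will use
$$\tfrac12(1-\Gamma^{-1})\,m(\psi)\le V(\psi)\le(\Gamma-1)\,m(\psi).\tag{1}$$
The right inequality follows from $|d\nu/d\gamma-1|\le\Gamma-1$. For the left one, take $d\nu/d\gamma=1+\frac12(1-\Gamma^{-1})(h-\bar h)$ with $h=\operatorname{sign}(\psi-\bar\psi)$.

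### 3.2 Bounds computed by flows

**Definition 2 (Recovered fraction).** *An $L$-flow is a bijection $T$ of $\mathbb R^d$ such that $T$ and $T^{-1}$ are $L$-Lipschitz. Let $V_L(\psi)$ be the supremum above, restricted to admissible $\nu=T_\#\gamma$ with $T$ an $L$-flow. The recovered fraction is $R_L(\psi)=V_L(\psi)/V(\psi)$.*

Depth, width and architecture are unrestricted. If $R_L(\psi)<1$, the computed upper bound is invalid for some data-generating process in the MSM.

**Proposition 1.** *If $\psi$ depends on one coordinate, in particular if $d=1$, then $R_L(\psi)=1$ for $L\ge\Gamma^2$.*

This is essentially the observation of Bobkov (2010).

## 4 Jacobians of Lipschitz maps

**Motivation:** Let $T$ be an $L$-flow, and obtain $G$ by applying $\Phi$ to each coordinate of $T^{-1}$. Then $G$ is $L$-Lipschitz and $T_\#\gamma$ has Lebesgue density $|\det DG|$. The Jacobian of a bi-Lipschitz bijection of $\mathbb R^d$ has constant sign a.e., so
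$$\int\psi\,dT_\#\gamma=\pm\int\psi\det DG.\tag{2}$$
For $\psi$ on $I$, we therefore study
$$J(\psi)=\sup\Big\{\Big|\int_I\psi\det DG\Big|:\ G:\mathbb R^d\to\mathbb R^d\text{ is 1-Lipschitz}\Big\}.$$
From now on, $d\ge2$. All proofs are in Appendix A.

**Lemma 1.** *For each $n\ge1$ there is a smooth $\psi$ supported in $I$ with $\int|\psi|\ge cn$, $\|\psi\|_\infty\le3^n$ and $J(\psi)\le C\sqrt n$.*

In the opposite direction, we encode an arbitrary sign pattern in the *argument* of a complex Jacobian. Write $h_t=h*\varphi_t$, where $\varphi_t(u)=t^{-d}\varphi(u/t)$.

**Lemma 2.** *Let $h:I\to\{-1,1\}$ be measurable, extended by zero. Let $0<\tau\le1$ and $0<\varepsilon\le c$. There are a $C$-Lipschitz map $W:I\to\mathbb C^d$ with $|W|\le C\varepsilon\tau$ and a set $E$ of measure at most $Ce^{-c/\varepsilon^2}$ such that, on $I\setminus E$,*
$$\det(\mathrm{Id}+DW)=r\,e^{i\varepsilon(h-h_\tau+\theta)}$$
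*for real functions $r\in[\frac12,2]$ and $\theta\in[-\frac12,\frac12]$.*

**Theorem 1 (Optimal rate for Jacobians).** *For all $B\ge C$,*
$$\frac{c}{\sqrt{\log B}}\le\inf\Big\{J(\psi):\int_I|\psi|=1,\ \|\psi\|_\infty\le B\Big\}\le\frac{C}{\sqrt{\log B}}.$$

**Intuition:** The function in Lemma 1 oscillates at $n$ scales, and each scale adds a constant to its $L^1$ norm. The responses of a Lipschitz map at these scales are nearly orthogonal, so they add up to only $\sqrt n$.

For the converse, one could solve $\operatorname{div}v=h$ and truncate the map $\mathrm{id}+\varepsilon v$. The usual estimates then give an exceptional set of measure $e^{-c/\varepsilon}$, and hence only the rate $1/\log B$. We instead move along an *imaginary* gradient field. Its derivative is skew-Hermitian to first order, so the Lipschitz constant grows only at order $\varepsilon^2$.

## 5 Limits of the two-stage procedure

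### 5.1 The optimal recovered fraction

**Theorem 2 (Hard queries).** *For each $B\ge C$ there is a smooth, compactly supported score $\psi$ of spread at most $B$ such that, for all $L\ge1$ and every $L$-flow $T$,*
$$\Big|\int\psi\,d(T_\#\gamma-\gamma)\Big|\le\frac{CL^d}{\sqrt{\log B}}\,m(\psi).\tag{3}$$
*Consequently, for all $\Gamma>1$,*
$$R_L(\pm\psi)\le\frac{CL^d}{(1-\Gamma^{-1})\sqrt{\log B}}.$$

The example is realized by standard normal outcomes, $f^*=\mathrm{id}$ and $\omega=\psi$. Inequality (3) does not use the sensitivity constraint, so loosening the constraint during training does not help. By linearity, it also holds for mixtures of $L$-flows.

**Theorem 3 (Matching guarantee).** *For all $L>1$ and $\Gamma>1$ there is $c_{d,\Gamma,L}>0$ such that every measurable score of spread at most $B$, where $B\ge2$, satisfies*
$$R_L(\psi)\ge\frac{c_{d,\Gamma,L}}{\sqrt{\log B}}.$$

**Other sensitivity models:** For binary treatments, Rosenbaum's model with parameter $\Gamma$ lies between the MSMs with parameters $\sqrt\Gamma$ and $\Gamma$. Both theorems therefore hold for it with different constants. An $f$-sensitivity model with a positive budget contains an MSM with some parameter above one, so the $O(L^d/\sqrt{\log B})$ limitation applies there too.

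### 5.2 Means and event probabilities

Without a restriction on Stage 2, all exact solutions of Stage 1 give the same bounds. With $L$-flows, the choice of solution can decide almost the whole interval.

**Corollary 1 (Means).** *Let $d=2$, $\Gamma>1$, $L\ge\Gamma^2$ and $\eta>0$. There is an outcome distribution with a smooth positive density and two exact Stage 1 solutions with the following properties for the query $\mathbb E[Y_1(a)\mid x]$. The first solution gives $R_L(\pm\psi)=1$. The second is a smooth diffeomorphism and gives $R_L(\pm\psi)\le\eta$.*

**Corollary 2 (Events).** *For all $\Gamma>1$ and $L\ge1$ there is a Borel set $S\subset\mathbb R^d$ with $V(1_S)-V_L(1_S)\ge\exp(-C_{d,\Gamma}L^{2d})$.*

NeuralCSA is implemented with autoregressive flows. With a single variable order, these have the form $T(u)=(T_1(u_1),T_2(u_1,u_2))$, with $T_i$ increasing in $u_i$. For this subclass, no analogue of Theorem 3 holds.

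**Proposition 2 (Autoregressive flows).** *Let $d=2$, $\Gamma>1$, $L\ge1$ and $\eta>0$. There is a finite union of rectangles $S$ such that $|T_\#\gamma(S)-\frac12|\le\eta$ for every autoregressive $L$-flow $T$ with $T_\#\gamma$ admissible.*

The identity is such a flow, so $\gamma(S)\to\frac12$ as $\eta\to0$. The sharp range of $\nu(S)$ then tends to $[\frac1{2\Gamma},1-\frac1{2\Gamma}]$, while the computed range shrinks to a point.

**Conclusion.** With several outcomes, a bounded density ratio does not make the worst-case latent shift reachable by a flow of bounded distortion. For a fixed Lipschitz constant, the best uniform guarantee for Stage 2 under the MSM is a fraction of order $1/\sqrt{\log B}$. Appendix B discusses the scope of this result.

## A Proofs

### A.1 Proof of Proposition 1

Marginals of admissible distributions are admissible, and a flow may leave the other coordinates fixed. So let $d=1$. Let $\rho=d\nu/d\gamma$, and let $F$ be the c.d.f. of $\nu$. The map $g=\Phi^{-1}\circ F$ pushes $\nu$ to $\gamma$, and $g'=\rho\,\iota(\Phi)/\iota(F)$ with $\iota=\Phi'\circ\Phi^{-1}$.

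The function $\iota$ is concave and vanishes at $0$ and $1$. Hence $\iota(t)\ge\min\{\frac ts,\frac{1-t}{1-s}\}\iota(s)$. Both $F/\Phi$ and $(1-F)/(1-\Phi)$ lie in $[\Gamma^{-1},\Gamma]$, so $\Gamma^{-2}\le g'\le\Gamma^2$. Take $T=g^{-1}$. ∎

### A.2 Proof of Lemma 1

We compare a map with its translate, an idea from Burago & Kleiner (1998). The weights are products of Riesz type, which Kazaniecki & Wojciechowski (2014) used for linear differential operators.

**Step 1: Construction.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the interior of $I$, with $\kappa=\int\chi>0$. Fix a smooth 1-periodic $s:\mathbb R\to[0,3]$ that has mean one and vanishes on $[0,\frac12]$. Put $\ell_0=1$, $w_0=1$ and
$$w_k(u_2)=\prod_{j\le k}s(M_ju_2),\qquad\phi_k(u)=\chi(u)\,w_{k-1}(u_2)\cos\frac{\pi u_1}{\ell_k},\qquad\psi_k=\sum_{j\le k}\phi_j.$$
Let $\psi=\psi_n$. Then $\|\psi\|_\infty\le3^n$.

We choose the parameters in the order $\ell_1,M_1,\dots,\ell_n,M_n$, with $\ell_k\le\ell_{k-1}/2$. Each error below tends to zero as one parameter tends to its limit ($\ell_k\to0$ or $M_k\to\infty$) with the earlier ones fixed. It does not involve later parameters, and the convergence is uniform in $G$. We can therefore make the sum of all errors smaller than $\kappa/100$.

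In particular, $s(M\,\cdot)$ converges weakly to one, so we obtain $\int\chi w_k\ge\kappa/2$ and $\int_0^1w_k\le2$ for all $k$.

**Step 2: The $L^1$ norm.** Let $E_k=\{u:w_{k-1}(u_2)>0,\ M_ku_2\bmod1\in[0,\frac12]\}$. On $E_k$ we have $w_j=0$ for $j\ge k$. Thus these sets are disjoint, and $\psi=\psi_k$ on $E_k$. Letting $M_k\to\infty$ and then $\ell_k\to0$,
$$\int_{E_k}|\psi|\ \ge\int_{E_k}\psi_k\cos\frac{\pi u_1}{\ell_k}\ \longrightarrow\ \frac12\int_{\{w_{k-1}>0\}}\psi_k\cos\frac{\pi u_1}{\ell_k}\ \longrightarrow\ \frac14\int\chi w_{k-1}.$$
Hence $\int|\psi|\ge\kappa n/10$.

**Step 3: One scale.** Let $G$ be 1-Lipschitz, and set $q_k(u)=(G(u+\ell_ke_1)-G(u))/\ell_k$. Then $|q_k|\le1$, and $q_k$ is $2/\ell_k$-Lipschitz. Fix $k$, write $\tilde G=G(\cdot+\ell_ke_1)$, and define
$$D_j[b]=\det(\nabla\tilde G_1,\dots,\nabla\tilde G_{j-1},\nabla b,\nabla G_{j+1},\dots,\nabla G_d).$$
For Lipschitz $b$, Hadamard's inequality gives $|D_j[b]|\le|\nabla b|$. Integration by parts, justified by mollification, gives $\int\phi_kD_j[b]=-\int b\,D_j[\phi_k]$.

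Since $\phi_k(\cdot-\ell_ke_1)=-\phi_k+O(\ell_k)$, we have, as $\ell_k\to0$,
$$-2\int\phi_k\det DG=\int\phi_k(\det D\tilde G-\det DG)+o(1)=\ell_k\sum_j\int\phi_kD_j[q_{k,j}]+o(1).$$
Replacing $q_k$ by $q_k-q_{k-1}$ costs $O(\ell_k/\ell_{k-1})=o(1)$. Now integrate by parts and use $\ell_k|\nabla\phi_k|\le\pi w_{k-1}+o(1)$ on $I$. This gives
$$\Big|\int\phi_k\det DG\Big|\le C\int_Iw_{k-1}\,|q_k-q_{k-1}|+o(1).\tag{4}$$

For $j\ge k$, the function $w_{j-1}|q_k-q_{k-1}|$ is bounded and Lipschitz, with constants independent of $G$ and $M_j$. Its integral over $I$ against $s(M_ju_2)-1$ is therefore $O(1/M_j)$. By telescoping, we may replace $w_{k-1}$ by $w_n$ in (4).

**Step 4: Summing the scales.** Fix $u_2,\dots,u_d$. For $u_1\in[0,1]$, the function $q_k$ is obtained from $1_{[0,2]}\partial_1G$ by the Fourier multiplier $\mu(\ell_k\xi)$, where $\mu(t)=(e^{it}-1)/(it)$. We have $|\mu(t)-1|\le|t|$ and $|\mu(t)|\le\min(1,2/|t|)$. Since $\ell_k\le\ell_{k-1}/2$,
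$$\sup_\xi\sum_k|\mu(\ell_k\xi)-\mu(\ell_{k-1}\xi)|^2\le C.$$
Plancherel's theorem and Cauchy–Schwarz give $\sum_{k\le n}\int_0^1|q_k-q_{k-1}|\,du_1\le C\sqrt n$. The weight $w_n$ does not depend on $u_1$ and has integral at most two. Summing (4) proves $J(\psi)\le C\sqrt n$. ∎

### A.3 Proof of Lemma 2

The idea of making increments orthogonal, so that norms grow only at second order, is familiar from Uchiyama (1982). Here we implement it with a holomorphic differential equation.

**Step 1: A square function.** Each $h_t$ extends to an entire function on $\mathbb C^d$, and $\partial_th_t=t\Delta h_t$. For $u\in\mathbb R^d$ and $0<t\le1$, define $\alpha\ge0$, $\beta$ and $\Lambda$ by
$$\alpha(u,t)^2=\int t^{-d}e^{-|u-y|/t}\,|t\nabla h_{t/2}(y)|^2\,dy,$$
$$\beta(u,t)=\frac1t\int_0^t\alpha(u,s)\,ds,\qquad\Lambda(u)=\int_0^1\alpha(u,t)^2\,\frac{dt}t.$$
Since $|h|\le1$, we have $\alpha,\beta\le C$. Jensen's inequality and Fubini's theorem give $\int_0^1\beta^2\,dt/t\le\Lambda$, so
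$$\int_0^1\alpha\beta\,\frac{dt}t\le\Lambda.\tag{5}$$

Write $h_t=h_{t/2}*\varphi_{\sqrt3t/2}$. For $z\in\mathbb C^d$ with $|z-u|\le t$ and $1\le j\le4$, we have $|\nabla^{j-1}\varphi_{\sqrt3t/2}(z-y)|\le Ct^{1-j-d}e^{-|u-y|/t}$. Cauchy–Schwarz then yields
$$|\nabla^jh_t(z)|\le Ct^{-j}\alpha(u,t).\tag{6}$$

We use the classical Carleson estimate (Stein, 1993, Ch. IV): for $|h|\le1$ and every cube $P$ of side $\ell$,
$$\int_0^\ell\!\int_P|t\nabla h_{t/2}|^2\,dy\,\frac{dt}t\le C\ell^d.$$
Let $\ell\le1$. Sum this estimate over the grid of translates of $P$, using the exponential decay in the definition of $\alpha$. It follows that $\int_0^\ell\alpha^2\,dt/t$ has average at most $C$ on $P$. Moreover, $|\nabla_u\alpha^2|\le C/t$, so $\int_\ell^1\alpha^2\,dt/t$ has oscillation at most $C$ on $P$. Thus $\Lambda$ has mean and BMO norm at most $C$ on $I$. The John–Nirenberg inequality gives
$$\int_Ie^{c\Lambda}\le C.\tag{7}$$

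**Step 2: The imaginary flow.** Choose $\sigma\in(0,\tau)$ so small that $|h_\sigma-h|\le\frac14$ on $I$ outside a set of measure $e^{-1/\varepsilon^2}$. Solve
$$\dot z=-i\varepsilon t\,\nabla h_t(z),\qquad z(\sigma)=u,\qquad\sigma\le t\le\tau.$$
While $|z-u|\le t$, inequality (6) gives $|\dot z|\le C\varepsilon\alpha$. Hence
$$|z-u|\le C\varepsilon t\beta.\tag{8}$$
For small $\varepsilon$, this is at most $t/2$. So the solution exists up to time $\tau$ and is smooth in $u$.

The vector $\nabla h_t(u)$ is real. By (6) and (8), $|\operatorname{Re}\dot z|=\varepsilon t|\operatorname{Im}\nabla h_t(z)|\le C\varepsilon^2\alpha\beta\le C\varepsilon^2\alpha$. Therefore
$$|\operatorname{Re}z-u|\le C\varepsilon^2t\beta.\tag{9}$$

**Step 3: Singular values.** The matrix $M=D_uz$ satisfies $\dot M=-i\varepsilon tHM$, where $H=\nabla^2h_t(z)$ is symmetric. The matrix $-i\operatorname{Re}H$ is skew-Hermitian, and $\|\operatorname{Im}H\|\le Ct^{-3}\alpha|z-u|$. For nonzero $\xi\in\mathbb C^d$, it follows that
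$$\Big|\frac d{dt}\log|M\xi|\Big|\le\varepsilon t\,\|\operatorname{Im}H\|\le C\varepsilon^2\frac{\alpha\beta}t.$$
By (5), all singular values of $M(\tau)$ lie in $[e^{-C\varepsilon^2\Lambda},e^{C\varepsilon^2\Lambda}]$.

**Step 4: The argument.** Liouville's formula gives $\det M(\tau)=\exp(-i\varepsilon\int_\sigma^\tau t\Delta h_t(z)\,dt)$. Expand $\Delta h_t$ around $u$, where its derivatives are real. By (6), (8) and (9),
$$|\operatorname{Re}\Delta h_t(z)-\Delta h_t(u)|\le C\alpha\big(t^{-3}|\operatorname{Re}z-u|+t^{-4}|z-u|^2\big)\le C\varepsilon^2\frac{\alpha\beta}{t^2}.$$
Using $t\Delta h_t=\partial_th_t$ and (5), we find that $\det M(\tau)$ has argument
$$\varepsilon\big(h_\sigma(u)-h_\tau(u)+O(\varepsilon^2\Lambda(u))\big).$$
Choose $c_0>0$ so that, where $\Lambda\le c_0\varepsilon^{-2}$, the $O$-term is at most $\frac14$ and the singular values lie in $[2^{-1/d},2^{1/d}]$. The map $W_0(u)=z(\tau)-u$ then has the required determinant wherever $\Lambda\le c_0\varepsilon^{-2}$ and $|h_\sigma-h|\le\frac14$. By (8), $|W_0|\le C\varepsilon\tau$.

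**Step 5: Truncation.** On $I$ we have $\|DW_0\|\le3+b$, where $b=1_I\,e^{C\varepsilon^2\Lambda}\,1\{\Lambda>c_0\varepsilon^{-2}\}$. For small $\varepsilon$, inequality (7) gives $\int b\le Ce^{-c/\varepsilon^2}$. This also bounds the measure of $I\cap\{\Lambda>c_0\varepsilon^{-2}\}$.

We apply Lipschitz truncation (Acerbi & Fusco, 1984). Let $\mathcal M$ be the Hardy–Littlewood maximal operator. The standard pointwise inequality for $C^1$ maps on a cube gives
$$|W_0(u)-W_0(u')|\le C|u-u'|\big(1+\mathcal Mb(u)+\mathcal Mb(u')\big).$$
So $W_0$ is $C$-Lipschitz on $I\cap\{\mathcal Mb\le1\}$. By the weak $(1,1)$ inequality, the rest of $I$ has measure at most $C\int b$.

Extend each real component from this set by McShane's theorem, and clip it at $\pm C\varepsilon\tau$. The resulting map $W$ satisfies $DW=DW_0$ a.e. on that set. Let $E$ be the union of the exceptional sets. ∎

### A.4 Proofs of Theorems 1 and 2

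*Proof of Theorem 1.* The upper bound is Lemma 1 with $n\asymp\log B$.

For the lower bound, apply Lemma 2 with $\tau=1$ and $h=\operatorname{sign}\psi$, where $\operatorname{sign}0=1$. We have $|h_1|\le(2\pi)^{-d/2}<\frac14$. Hence, outside $E$,
$$h\,\operatorname{Im}\det(\mathrm{Id}+DW)\ge\tfrac12\sin(\varepsilon/4)\ge\varepsilon/10.$$
Split each component of $\mathrm{id}+W$ into its real and imaginary parts. This writes $\operatorname{Im}\det(\mathrm{Id}+DW)$ as a signed sum of at most $2^d$ Jacobians of real $C$-Lipschitz maps. These extend to $\mathbb R^d$ by projection onto $I$. Therefore
$$\varepsilon/10\le CJ(\psi)+CBe^{-c/\varepsilon^2}.$$
Take $\varepsilon=c'/\sqrt{\log B}$ with $c'$ small enough that the last term is at most $\varepsilon/20$. ∎

*Proof of Theorem 2.* Take $\psi$ from Lemma 1. It vanishes on a set of $\gamma$-measure at least $\frac12$, so $|\bar\psi|\le2m(\psi)$. Thus $3m(\psi)\ge\int|\psi|\,d\gamma\ge cn$, and the spread is at most $C3^n$. Choose the largest $n$ with $C3^n\le B$.

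By (2), $|\int\psi\,dT_\#\gamma|\le CL^d\sqrt n$ for every $L$-flow, including the identity. This proves (3). The bound on $R_L$ follows from (1). ∎

### A.5 Proof of Theorem 3

We must turn the complex maps of Lemma 2 into admissible real flows on all of $\mathbb R^d$. The slowly varying part of the shift is handled by the method of Moser (1965).

**Lemma 3.** *Let $k$ be smooth with $\int k\,d\gamma=0$, $|k|\le K\le\frac12$ and $|\nabla k(u)|\le K(1+|u|)$. Then $(1+k)\gamma=T_\#\gamma$ for an $e^{CK}$-flow $T$.*

*Proof.* For $u\ne0$, set
$$v_0(u)=u\int_1^\infty k(tu)\,e^{-(t^2-1)|u|^2/2}\,t^{d-1}\,dt.$$
Then $\operatorname{div}(\varphi v_0)=\int_1^\infty\partial_t[t^d(k\varphi)(tu)]\,dt=-k\varphi$. For $|u|\ge1$ we have $\int_1^\infty t^je^{-(t^2-1)|u|^2/2}\,dt\le C_j|u|^{-2}$. Hence $|v_0|\le CK/|u|$ and $\|Dv_0\|\le CK$ there.

Let $\vartheta$ be a smooth cutoff that equals $0$ on $|u|\le1$ and $1$ on $|u|\ge2$. The remainder $r_0=-k\varphi-\operatorname{div}(\varphi\vartheta v_0)$ is supported in $|u|\le2$. It has integral zero and $C^1$ norm at most $CK$. Fix a smooth probability density $\lambda$ supported in $[-2,2]$, and put
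$$r_j=\lambda(u_j)\int_{\mathbb R}r_{j-1}\,du_j,\qquad(v_1)_j=\int_{-\infty}^{u_j}(r_{j-1}-r_j)\,du_j.$$
Since $r_d=0$, we have $\operatorname{div}v_1=r_0$. The field $v_1$ is supported in $[-2,2]^d$ and has $C^1$ norm at most $CK$.

Thus $v=\vartheta v_0+v_1/\varphi$ satisfies $\operatorname{div}(\varphi v)=-k\varphi$, $|v|\le CK/(1+|u|)$ and $\|Dv\|\le CK$. For $0\le t\le1$, the densities $(1+tk)\varphi$ solve the continuity equation with velocity $v/(1+tk)$. This velocity is $CK$-Lipschitz, and we take $T$ to be its time-one map. ∎

*Proof of Theorem 3.* Normalize so that $\bar\psi=0$, $m(\psi)=1$ and $\|\psi\|_\infty\le B$.

**Step 1: Charts.** Tile $[-1,1]^d$ by unit cubes. For each integer $l\ge0$, tile $\{2^l\le|u|_\infty\le2^{l+1}\}$ by cubes of side $2^{-l}$. Let $P_j$ be the concentric triples of all these cubes. The side $s_j$ of $P_j$ is comparable to $1/(1+|u|)$ for $u\in P_j$. Each $P_j$ meets at most $C$ others, so the collection splits into at most $C$ families of disjoint cubes.

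Let $\Theta_j:P_j\to I$ apply the conditional Gaussian c.d.f. in each coordinate. It pushes $\gamma(\cdot\mid P_j)$ to Lebesgue measure. Its derivative is diagonal, with entries comparable to $1/s_j$ whose logarithms are $C/s_j$-Lipschitz. The images of the middle thirds of the $P_j$ therefore lie in one compact subset of the interior of $I$. Fix a smooth $\chi:I\to[0,1]$ that equals one on this subset and vanishes near $\partial I$. Put $\psi_j=\psi\circ\Theta_j^{-1}$ and
$$J_j=\sup\Big\{\int_I\psi_j\det DH:\ H:I\to\mathbb R^d\text{ is 1-Lipschitz},\ H|_{\partial I}=0\Big\}.$$
Negating a component of $H$ shows that $J_j$ also bounds the absolute values of these integrals.

**Step 2: A local inequality.** Let $\varepsilon\le\min(c,\tau)$. Apply Lemma 2 to $h=\operatorname{sign}\psi_j$, and set $G=\mathrm{id}+W$ and $\zeta=\chi e^{i\varepsilon h_\tau}$. Since $|\nabla h_\tau|\le C/\tau$, the function $\zeta$ is $C$-Lipschitz. Outside $E$,
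$$\psi_j\operatorname{Im}(\zeta\det DG)\ge\tfrac12\sin(\varepsilon/2)\,\chi|\psi_j|\ge\tfrac\varepsilon5\,\chi|\psi_j|.\tag{10}$$
Telescoping the determinant and using $|W|\le C\varepsilon\tau$ gives, a.e.,
$$\zeta\det DG=\zeta+\sum_{l=1}^d\det D(G_1,\dots,G_{l-1},\zeta W_l,u_{l+1},\dots,u_d)+O(\varepsilon\tau).$$

Multiply each map in this sum by a fixed cutoff that equals one near $\operatorname{supp}\chi$ and vanishes on $\partial I$. Its Jacobian is unchanged, because $\zeta W_l$ vanishes outside $\operatorname{supp}\chi$. The resulting maps are $C$-Lipschitz. Splitting them into real and imaginary parts shows that the sum pairs with $\psi_j$ to at most $CJ_j$ in modulus.

Integrating (10), we obtain
$$\int\chi|\psi_j|\le\frac C\varepsilon J_j+\int\psi_jk_j+C\tau\int|\psi_j|+\frac{CB}\varepsilon e^{-c/\varepsilon^2}.\tag{11}$$
Here $k_j=5\varepsilon^{-1}\chi\sin(\varepsilon h_\tau)$ satisfies $|k_j|\le5$ and $|\nabla k_j|\le C/\tau$.

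**Step 3: Summation.** Let $k=\sum_jk_j\circ\Theta_j$, with each term extended by zero. This function is smooth, with $|k|\le C$ and $|\nabla k|\le C(1+|u|)/\tau$. Multiply (11) by $\gamma(P_j)$ and sum over $j$:
$$1\le\frac C\varepsilon\sum_j\gamma(P_j)J_j+\int\psi k\,d\gamma+C\tau+\frac{CB}\varepsilon e^{-c/\varepsilon^2}.$$
Fix $\tau$, depending only on $d$, with $C\tau\le\frac14$. Then take $\varepsilon=c'/\sqrt{\log B}$, where $c'$ depends only on $d$ and is so small that Step 2 applies and the last term is at most $\frac14$. Hence
$$\frac12\le C\sqrt{\log B}\,\sum_j\gamma(P_j)J_j+\int\psi k\,d\gamma.\tag{12}$$

**Step 4: Admissible flows.** Apply Lemma 3 to $\delta(k-\bar k)$, with $\delta=\delta(d,\Gamma,L)>0$ small. This yields an admissible $L$-flow, so $\delta\int\psi k\,d\gamma\le V_L(\psi)$.

Next, fix one family of disjoint cubes and maps $H_j$ as in the definition of $J_j$. For a diagonal sign matrix $\Sigma$ and $0<t\le\frac12$, the map $\mathrm{id}+t\Sigma H_j$ is a bi-Lipschitz bijection of $I$ that fixes $\partial I$. Define
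$$g=\Theta_j^{-1}\circ(\mathrm{id}+t\Sigma H_j)\circ\Theta_j$$
on each cube $P_j$ of the family, and $g=\mathrm{id}$ elsewhere. The bounds on $D\Theta_j$ give $\|Dg-\mathrm{Id}\|\le Ct$ a.e.

The density of $(g^{-1})_\#\gamma$ with respect to $\gamma$ is $\det(\mathrm{Id}+t\Sigma DH_j)\circ\Theta_j$ on these cubes, and one elsewhere. For a small $t=t(d,\Gamma,L)$, the map $g^{-1}$ is therefore an admissible $L$-flow.

For any matrix $X$, expansion in principal minors shows that the average of $\det(\mathrm{Id}+t\Sigma X)$ over all $\Sigma$ with $\det\Sigma=1$ equals $1+t^d\det X$. Averaging over the corresponding flows gives
$$t^d\sum_{j\text{ in the family}}\gamma(P_j)\int_I\psi_j\det DH_j\le V_L(\psi).$$
Take the supremum over the $H_j$ and sum over the families. Inequality (12) becomes $\frac12\le C_{d,\Gamma,L}\sqrt{\log B}\,V_L(\psi)$. Finally, $V(\psi)\le\Gamma-1$ by (1). ∎

### A.6 Proofs of Corollaries 1 and 2

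*Proof of Corollary 1.* By Theorem 2, choose a smooth, compactly supported $\psi_0$ with $R_L(\pm\psi_0)\le\eta/2$. For $\delta>0$, define $\lambda(j+t)=\psi_0(j\delta,\Phi^{-1}(t))$ for $j\in\mathbb Z$ and $0<t<1$, and set $\lambda=0$ on $\mathbb Z$. This function is smooth and compactly supported.

Let $\sigma$ be an increasing diffeomorphism of $\mathbb R$, affine near $\pm\infty$, and let $\varepsilon>0$. Put
$$v(u)=\sigma(u_1)+\Phi(u_2),\qquad f(u)=\big(\lambda(v(u))+\varepsilon u_2,\ v(u)\big).$$
Solving first for $u_2$ and then for $u_1$ shows that $f$ is a diffeomorphism of $\mathbb R^2$.

Let $\sigma(u_1)\to\lfloor u_1/\delta\rfloor$ a.e. and $\varepsilon\to0$. Then $f_1\to\psi_0(\delta\lfloor u_1/\delta\rfloor,u_2)$ in $L^1(\gamma)$, and this limit tends to $\psi_0$ as $\delta\to0$. Both $V$ and $V_L$ are $(\Gamma-1)$-Lipschitz on $L^1(\gamma)$. So we can arrange $R_L(\pm f_1)\le\eta$.

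Take $f_\#\gamma$ as the outcome distribution and $f$ as the second Stage 1 solution. For the first solution, take the Knothe–Rosenblatt map onto $f_\#\gamma$. Its first coordinate depends only on $u_1$, so Proposition 1 applies. ∎

*Proof of Corollary 2.* Theorem 2 gives a score $\psi$ with $R_L(\psi)\le\frac12$ and spread at most $B=\exp(C_{d,\Gamma}L^{2d})$. Let $S$ be a set of $\gamma$-measure $1/(1+\Gamma)$ on which $\psi$ is largest, and put $\nu^*=(\Gamma1_S+\Gamma^{-1}1_{S^c})\gamma$.

For admissible $\nu$, the measure $\nu^*-\nu$ is nonnegative on $S$ and nonpositive outside it. Thus $\nu^*$ attains both $V(\psi)$ and $V(1_S)$. If $\nu$ comes from an $L$-flow, then
$$\tfrac12V(\psi)\le\int(\psi-\bar\psi)\,d(\nu^*-\nu)\le2B\,m(\psi)\,\big(\nu^*(S)-\nu(S)\big).$$
By (1), $\nu^*(S)-\nu(S)\ge(1-\Gamma^{-1})/(8B)$. ∎

### A.7 Proof of Proposition 2

Choose $P=[-r,r]^2$ with $\Gamma\gamma(P^c)\le\eta$. Split $[-r,r]$ into $N$ equal intervals $I_j$. Let $\epsilon_j(t)=\operatorname{sign}\sin(2^{M+j}\pi t)$. Define $\psi(u)=\epsilon_j(u_1)$ on $[-r,r]\times I_j$ and $\psi=0$ outside $P$. Up to a null set, $S=\{\psi=1\}$ is a finite union of rectangles.

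Let $\nu=T_\#\gamma$ for an autoregressive $L$-flow $T$. With $G$ as in (2), the density of $\nu$ is $G_1'(u_1)\,\partial_2G_2(u)$. Let $b_j(u_1)$ be the increment of $G_2(u_1,\cdot)$ over $I_j$. It is $2L$-Lipschitz, and $|b_j|\le2rL/N$.

For $j\ne l$, the product $\epsilon_j\epsilon_l$ has mean zero and period at most $2^{-M}$. Hence $\int_{-r}^r\epsilon_j\epsilon_lb_jb_l\to0$ as $M\to\infty$, uniformly in $T$. By Cauchy–Schwarz,
$$\Big|\int\psi\,d\nu\Big|\le L\int_{-r}^r\Big|\sum_j\epsilon_jb_j\Big|\le\frac{4r^2L^2}{\sqrt N}+o(1).$$
Choose $N$ and then $M$ so that this is at most $\eta$. For admissible $\nu$ we have $1-\eta\le\nu(P)\le1$. The claim follows from $\nu(S)=\frac12\big(\nu(P)+\int\psi\,d\nu\big)$. ∎

## B Discussion on limitations and future work

**Limitations:** Our results are worst-case statements at the population level. The hard scores oscillate rapidly, and the loss for general flows grows slowly with $B$. They do not suggest that the numerical bounds reported by Frauen et al. (2024) are inaccurate, and they are consistent with two-stage sufficiency over unrestricted distributions. The second part of Corollary 1 uses a specially constructed Stage 1 solution, and we do not claim that training selects it. Proposition 2 does not cover compositions of layers with different variable orders.

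**Future work:** The rate is tight in $B$ for fixed $d$, $\Gamma$ and $L$. Theorem 2 also shows that recovering a fixed fraction for all scores of spread at most $B$ requires $L\gtrsim(\log B)^{1/(2d)}$. We have not determined whether this growth of $L$ is sufficient, or how the constants depend on $d$.
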